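\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]

\newcommand{\mb}{\mathbf}
\newcommand{\rset}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\four}{\mathcal{F}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Unknown Tail Indices and the Risk at Infinity:\\
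Exact Limits of Learning on Extreme Covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Classifiers for extreme covariates are assessed by their risk at infinity. When the margins are unknown, the available guarantee on this risk concerns a rule that is still applied to the true standardized covariates. We determine what a rule computed from the data alone can achieve. In our setting the margins are asymptotically Pareto, and the log-ratios of their tail indices are only known to lie in a set $K$. The standardized covariates have a density and are regularly varying in total variation, jointly with the label. For every $K$ and every such standardized law, we give an exact formula for the best risk at infinity that can be guaranteed on $K$ in the large-sample limit. Three consequences follow. First, even if the standardized law is known and the margins are exactly Pareto, a learner can beat the best constant classifier, at any sample size, only on a Lebesgue-null and meagre set of log-ratios. Second, the Bayes risk can be approached for all standardized laws if and only if $K$ is countable. Third, chance can be beaten for all balanced and informative standardized laws if and only if $K$ is a countable union of sets that are porous on lines, a condition known from the fractal uncertainty principle.
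\end{abstract}

\section{Introduction}\label{sec:intro}

In classification on extreme covariates, the quality of a rule is measured by its \emph{risk at infinity}. This is the upper limit of its error probability given that the norm of the standardized input exceeds a growing threshold. Under regular variation assumptions an optimal rule looks only at the angle of the input, and it can be learned from the $k$ largest observations with an error of order $1/\sqrt k$, up to bias terms. This theory is surveyed and extended by \citet{CS25}. Their Section~4.1 also covers unknown margins, with possibly different tail indices. The data are then rank-transformed, and the empirical risk of an angular rule $g$ is shown to approximate its risk at infinity, uniformly over suitable classes.

In that bound, the risk at infinity is that of $g$ applied to the \emph{true} standardization, which the statistician does not have. The rule that can be computed applies $g$ to ranks, and it is constant beyond the componentwise maximum of the sample. The obvious repair is to extend each margin by a fitted Pareto tail. We ask whether this device, or any other, can turn the bound into a guarantee for a rule computed from the data.

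\medskip\noindent{\bf Purpose \& contributions.}
Suppose that $\PP(X_j>x)\sim c_jx^{-\alpha_j}$ for $j\le d$, and that all we know about the margins is that the vector $\kappa=(\log(\alpha_d/\alpha_j))_{j<d}$ lies in a set $K\subset\rset^{d-1}$. Suppose also that the standardized covariates have a density and that regular variation holds in total variation (Assumption~\ref{as:tv}). Theorem~\ref{thm:main} and Corollary~\ref{cor:value} then give the exact value of the best achievable risk at infinity.

The mechanism is as follows. At threshold $t$, an error $\delta$ on $\kappa$ shifts the log-angle by about $\delta\log t$, and the risk at infinity picks the worst large values of $t$. What matters is therefore the shape of $K$ under all magnifications. The sample, whatever its size, can only serve to select one among countably many pieces of $K$. This leads to three regimes.
\begin{itemize}
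\item For every learner, the values of $\kappa$ at which it beats the best constant classifier, with positive probability at some sample size, form a Lebesgue-null and meagre set. This holds with exact Pareto margins and a known standardized law (Theorem~\ref{thm:generic}). So the answer to the question above is negative when the tail indices are unrestricted.
\item If no Bayes rule ignores a direction of the log-angle, consistency is possible if and only if $K$ is countable. We also find the exact level of risk below which only countably many values of $\kappa$ can be served (Theorem~\ref{thm:countable}). For instance, knowing that the tail indices are rational is enough, while knowing them to a hundred decimal places is not.
\item Chance can be beaten for all balanced and informative laws if and only if $K$ is a countable union of sets that are porous on lines. For $d=2$ the same criterion applies to each such law separately (Theorem~\ref{thm:porous}).
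\end{itemize}

\medskip\noindent{\bf Scope.}
The threshold tends to infinity at fixed sample size, as the definition of the risk at infinity requires. Nothing here speaks against extrapolation to moderate levels, and no theorem of \citet{CS25} is contradicted. Our assumptions exclude angular measures that charge the faces of the orthant. The lower bounds hold almost surely at every sample size. The matching upper bounds are existence results, valid for each distribution as the sample grows, with no claim on rates or computing time.

\medskip\noindent{\bf Related work.}
The risk at infinity was introduced by \citet{JCS18} for known margins, and the rank-based bound is due to \citet{CJLSS23}. Least squares regression is treated by \citet{CHS25}, who leave marginal standardization open. The recent review of \citet{EGS26} still refers to the rank-based bound for unknown margins. We know of no earlier lower bound on the risk at infinity in that setting. It is classical that an error on a tail index is amplified by the logarithm of the extrapolation range \citep{dHS99,dHF06}, so the generic failure of a plug-in rule is to be expected. Our contribution is the exact limit for all learners and the description of the exceptions.

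Several ideas come from other fields. Identifying a piece of a countable union of closed sets from data goes back to \citet{Cover73} and \citet{DP94}. Exceptional parameter sets that are null, or even countable, appear in the theory of superefficiency \citep{LeCam53,Vovk09}. Porosity underlies the fractal uncertainty principle of \citet{BD18}, and porosity on lines was introduced by \citet{Cohen25} to extend that principle to higher dimensions. We need only a qualitative uniqueness statement of this kind, whose sources are given in Appendix~\ref{ap:geometry}.

\medskip\noindent{\bf Outline.}
Section~\ref{sec:background} sets up the model. Section~\ref{sec:value} establishes the exact formula, and Section~\ref{sec:regimes} derives the three regimes. Section~\ref{sec:conclusion} concludes. The longer proofs are in the appendices.

\section{Background and Preliminaries}\label{sec:background}

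\subsection{Notations}
Let $d\ge2$ and $m=d-1$. Extremes are defined through an $\ell_p$ norm $\|\cdot\|$ on $\rset^d$, $p\in[1,\infty]$. We write $|\cdot|$ for the Euclidean norm, $B(x,r)$ for an open Euclidean ball, and $\|\phi\|_1$ for the $L^1$ norm of a function. Logarithms of vectors are taken componentwise. The Fourier transform of a measure is $\four\mu(\xi)=\int e^{-ix\cdot\xi}\mu(\mathrm{d}x)$. Countable sets may be finite or empty.

\subsection{Classification on Extreme Covariates with Unknown Margins}
Let $(\mb X,Y)$ take values in $\rset^d\times\{-1,1\}$, where $\mb X$ has continuous marginal distribution functions $F_1,\dots,F_d$. The standardized vector $\mb V$ has the unit Pareto components $V_j=1/\{1-F_j(X_j)\}$. We call the law $Q$ of $(\mb V,Y)$ the \emph{standardized law}. All standardized laws below satisfy the following assumption.

\begin{assumption}[Regular variation in total variation]\label{as:tv}
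The vector $\mb V$ has a Lebesgue density. As $t\to\infty$, the law of $(\mb V/t,Y)$ given $\|\mb V\|>t$ converges in total variation to the law of a pair $(\mb V_\infty,Y_\infty)$.
\end{assumption}

By Scheff\'e's lemma, the convergence holds as soon as the conditional densities converge pointwise to a probability density. The limit $\mb V_\infty$ has a density, so its components are positive almost surely.

\begin{assumption}[Pareto-type margins]\label{as:margins}
For some $\gamma\in(0,\infty)^d$ and $\beta\in\rset^d$, we have $1-F_j(x)\sim(e^{-\beta_j}x)^{-1/\gamma_j}$ as $x\to\infty$, for all $j\le d$.
\end{assumption}

The parameter that matters is $\kappa=(\log(\gamma_j/\gamma_d))_{j\le m}\in\rset^m$. For $K\subset\rset^m$, let $\mathcal P(Q,K)$ be the set of laws of $(\mb X,Y)$ that have standardized law $Q$ and satisfy Assumption~\ref{as:margins} with $\kappa\in K$. Our lower bounds use only the laws $P_{Q,\kappa}$ with exact Pareto margins defined by
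\[
X_j=V_j^{\exp(\kappa_j)}\quad(j\le m),\qquad X_d=V_d .
\]

A \emph{classifier} is a measurable map $f:\rset^d\to[-1,1]$, which predicts $+1$ with probability $\{1+f(\mb x)\}/2$. Its error probability above the level $t$ and its risk at infinity are
\[
R_t(f)=\tfrac12\big\{1-\EE\big[Yf(\mb X)\,\big|\,\|\mb V\|>t\big]\big\},\qquad
R_\infty(f)=\limsup_{t\to\infty}R_t(f).
\]
A \emph{learner} is a sequence of classifiers $\widehat f_n$, where $\widehat f_n(\mb x)$ is a jointly measurable function of $\mb x$ and of $n$ independent copies of $(\mb X,Y)$. Allowing randomized predictions only strengthens the lower bounds. The learners that we construct take values in $\{-1,1\}$.

It is convenient to use logarithmic coordinates. Set
\[
J(\mb v)=\big(\log v_d,\ \log(v_1/v_d),\dots,\log(v_m/v_d)\big),\qquad
(W,\mb Z)=J(\mb V_\infty)\in\rset\times\rset^m .
\]
The \emph{log-angle} $\mb Z$ is a one-to-one function of $\mb V_\infty/\|\mb V_\infty\|$. Let $\Psi$ be the density of the signed measure $\EE[Y_\infty\ind\{(W,\mb Z)\in\cdot\,\}]$, and let $\psi(z)=\int\Psi(w,z)\ud w$. Two benchmarks are
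\[
R^*=\tfrac12\big(1-\|\psi\|_1\big),\qquad R^0=\tfrac12\Big(1-\Big|\int\psi\,\Big|\Big).
\]
The first is the Bayes risk for predicting $Y_\infty$ from $\mb Z$. Since $\|\mb V_\infty\|$ is independent of $(\mb Z,Y_\infty)$, it is also the minimum of $R_\infty$ over all classifiers. The second is the risk at infinity of the best constant. We call $Q$ \emph{informative} if $R^*<R^0$, and \emph{balanced} if $R^0=1/2$.

\subsection{Porous Sets}
A set $F\subset\rset^m$ is \emph{porous} if, for some $\rho>0$, every ball of any radius $\ell>0$ contains a ball of radius $\rho\ell$ that misses $F$. It is \emph{porous on lines} if, for some $\rho>0$, every line segment of any length $\ell>0$ contains a point $x$ such that $B(x,\rho\ell)$ misses $F$. Holes are thus required at all scales. Both properties pass to subsets, closures, translates and dilates, with the same $\rho$. They coincide for $m=1$. For $m\ge2$, a straight line is porous but not porous on lines. A porous set is nowhere dense, and it is null by Lebesgue's density theorem.

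\section{Exact Value of the Risk at Infinity}\label{sec:value}

\subsection{Reduction to a Line with Unknown Slope}
For $\psi\in L^1(\rset^m)$, $s>0$ and a finitely supported probability measure $\pi=\sum_ip_i\delta_{\kappa^i}$, put
\[
N_\psi(\pi,s)=\Big\|\sum_ip_i\,\psi(\cdot-s\kappa^i)\Big\|_1 .
\]
For a nonempty set $F\subset\rset^m$, define
\begin{equation}\label{eq:M}
M_\psi(F)=\inf\big\{N_\psi(\pi,s):\ s>0,\ \supp\pi\subset F\big\},\qquad
r_Q(F)=\tfrac12\{1-M_\psi(F)\},
\end{equation}
where in $r_Q$ the function $\psi$ is the one attached to $Q$. In words, $r_Q(F)$ is the worst Bayes risk for predicting $Y_\infty$ when $\mb Z$ is blurred by an independent shift taking values in a dilate of $F$.

The following facts are immediate. The quantity $r_Q(F)$ increases with $F$, and it is unchanged when $F$ is translated, dilated or replaced by its closure. It lies in $[R^*,R^0]$ and equals $R^*$ for a single point. Finally, $|M_\psi(F)-M_{\psi'}(F)|\le\|\psi-\psi'\|_1$.

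Our first step removes the sample from the problem.

\begin{lemma}[A learner is no better than a countable list]\label{lem:list}
For every learner there is a countable set $\mathcal C$ of classifiers such that, under every $P_{Q,\kappa}$ and for every $n$,
\[
R_\infty(\widehat f_n)\ge\inf_{f\in\mathcal C}R_\infty(f)\qquad\text{almost surely.}
\]
\end{lemma}

\begin{proof}
Fix $n$ and write $f_D$ for the output on the sample $D$. Let $\lambda$ be a probability measure on $(\rset^d\times\{-1,1\})^n$ that is equivalent to the product of Lebesgue and counting measures. It dominates the law of the sample under every $P_{Q,\kappa}$. Let $\mathcal A$ be a countable algebra generating the Borel sets. For each $A\in\mathcal A$ with $\lambda(A)>0$, put in $\mathcal C$ the classifier $f_A=\lambda(A)^{-1}\int_Af_D\,\lambda(\mathrm{d}D)$. Do this for all $n$.

Now fix $Q$, $\kappa$ and $r\ge0$. The set $E=\{D:R_\infty(f_D)\le r\}$ is measurable, because $R_t(f_D)$ is measurable in $D$ and continuous in $t$. Suppose that $E$ has positive probability, so that $\lambda(E)>0$. Given $\eps>0$, approximating $E$ in $\mathcal A$ yields $A$ with $\lambda(A\setminus E)<\eps\lambda(A)$. Since $R_t$ is affine and bounded by one, Fatou's lemma gives
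\[
R_\infty(f_A)\le\frac1{\lambda(A)}\int_AR_\infty(f_D)\,\lambda(\mathrm{d}D)\le r+\eps .
\]
Hence $E$ has probability zero whenever $r<\inf_{\mathcal C}R_\infty$.
\end{proof}

Our second step straightens the dependence on $\kappa$. The map
\[
\Lambda(\mb y)=\big(y_d,\ y_d\log(y_1/y_d),\dots,y_d\log(y_m/y_d)\big)
\]
is a diffeomorphism from $(0,\infty)^d$ onto $(0,\infty)\times\rset^m$. On $(1,\infty)^d$, every classifier can therefore be written as $f(\mb x)=h(\Lambda(\log\mb x))$ with $h:\rset\times\rset^m\to[-1,1]$ measurable. Define
\[
A^\Psi_s(h,\kappa)=\iint h\big(s+w,\,(s+w)\kappa+z\big)\Psi(w,z)\ud w\ud z,\qquad
A^\Psi(h,\kappa)=\liminf_{s\to\infty}A_s^\Psi(h,\kappa).
\]

\begin{lemma}[Change of coordinates]\label{lem:coord}
Under $P_{Q,\kappa}$, the classifier $f=h\circ\Lambda\circ\log$ satisfies $R_\infty(f)=\{1-A^\Psi(h,\kappa)\}/2$.
\end{lemma}

\begin{proof}
Let $(W_s,\mb Z_s)=J(e^{-s}\mb V)$. Direct substitution gives
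\[
\Lambda(\log\mb X)=\big(s+W_s,\ (s+W_s)\kappa+\widetilde{\mb Z}_s\big),\qquad
\widetilde{\mb Z}_s=(s+W_s)\log\Big(1+\frac{\mb Z_s}{s+W_s}\Big).
\]
Given $\|\mb V\|>e^s$, the law of $(W_s,\mb Z_s,Y)$ tends to that of $(W,\mb Z,Y_\infty)$ in total variation. The map sending $(W_s,\mb Z_s)$ to $(W_s,\widetilde{\mb Z}_s)$ is injective and tends to the identity in $C^1$ on compact sets. The images of a fixed integrable density under such maps converge to it in $L^1$, as one checks first for continuous densities with compact support. So $(W_s,\widetilde{\mb Z}_s,Y)$ has the same limit in total variation, and $\EE[Yf(\mb X)\mid\|\mb V\|>e^s]-A^\Psi_s(h,\kappa)\to0$.
\end{proof}

We are left with one noisy point far along a line of unknown slope $\kappa$. The next result describes the sets of slopes that a single function $h$ can serve. A \emph{grid rule} is a function with values in $\{-1,1\}$ that is constant on the cubes of some regular grid of $\rset^d$.

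\begin{proposition}[Slopes served by one rule]\label{prop:slopes}
Let $\Psi\in L^1(\rset\times\rset^m)$ be any real function and let $\psi=\int\Psi(w,\cdot)\ud w$.
\begin{enumerate}
\item For every measurable $h$ with $|h|\le1$ and every $a\in\rset$, the set $\{\kappa:A^\Psi(h,\kappa)>a\}$ is a countable union of sets $F$ with $M_\psi(F)\ge a$.
\item For every nonempty bounded set $F$ and every $a<M_\psi(F)$, there is a grid rule $h$ such that $A^\Psi(h,\kappa)\ge a$ for all $\kappa\in F$.
\end{enumerate}
\end{proposition}

Appendix~\ref{ap:slopes} contains the proof.

\subsection{Matching Lower and Upper Bounds}
For a learner and a standardized law $Q$, define the \emph{success set} at level $r$,
\[
S_Q(r)=\big\{\kappa\in\rset^m:\ \text{under }P_{Q,\kappa},\ \PP\{R_\infty(\widehat f_n)<r\}>0\text{ for some }n\big\}.
\]
Note that $S_Q(r)$ is the union of the sets $S_Q(r')$ over the rationals $r'<r$.

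\begin{theorem}[Achievable risks at infinity]\label{thm:main}\leavevmode
\begin{enumerate}
\item Let $Q$ satisfy Assumption~\ref{as:tv}. For every learner, possibly depending on $Q$, and every $r$, the set $S_Q(r)$ is covered by countably many sets $F$ with $r_Q(F)\le r$.
\item Let $K_1,K_2,\dots$ be nonempty compact subsets of $\rset^m$. There is a $\{-1,1\}$-valued learner, depending only on this sequence, with the following property. If $(\mb X,Y)$ satisfies Assumptions~\ref{as:tv} and~\ref{as:margins} with $\kappa\in\bigcup_jK_j$, and $j$ is the first index with $\kappa\in K_j$, then
\[
R_\infty(\widehat f_n)\le r_Q(K_j)+o_\PP(1)\qquad(n\to\infty).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:list} and~\ref{lem:coord}, $S_Q(r)$ is covered by countably many sets of the form $\{\kappa:A^\Psi(h,\kappa)>1-2r\}$. Statement~1 thus follows from Proposition~\ref{prop:slopes}.1. Statement~2 is proved in Appendix~\ref{ap:learner}.
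\end{proof}

\begin{corollary}[Exact value]\label{cor:value}
Let $Q$ satisfy Assumption~\ref{as:tv}. For every nonempty $K\subset\rset^m$,
\[
\inf_{\text{learners}}\ \sup_{P\in\mathcal P(Q,K)}\ \limsup_{n\to\infty}\ \EE R_\infty(\widehat f_n)
=\inf\Big\{\sup_jr_Q(K_j):\ K\subset\bigcup_{j\ge1}K_j\Big\}.
\]
\end{corollary}

\begin{proof}
If the supremum on the left is less than $r$ for some learner, then $K\subset S_Q(r)$, and Statement~1 provides a cover with $\sup_jr_Q(K_j)\le r$. Conversely, given any cover, cut its sets into bounded pieces and take closures. This does not increase $\sup_jr_Q(K_j)$. Statement~2 and the boundedness of the risk conclude the proof.
\end{proof}

\section{Countable and Porous Sets of Tail Indices}\label{sec:regimes}

\subsection{Geometric Preliminaries}
It remains to understand the functional~\eqref{eq:M}. The following proposition is proved in Appendix~\ref{ap:geometry}.

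\begin{proposition}[Geometry of $M_\psi$]\label{prop:geometry}
Let $\psi\in L^1(\rset^m)$ be real and let $F\subset\rset^m$ be nonempty.
\begin{enumerate}
\item If $M_\psi(F)>|\int\psi|$, then $F$ is porous.
\item There are nonzero real functions $\psi_1,\dots,\psi_m\in L^1(\rset^m)$ with integral zero, not depending on $F$, such that $F$ is porous on lines whenever $\min_iM_{\psi_i}(F)>0$.
\item For every unit vector $\mb e$ and every $a<M_\psi(\{0,\mb e\})$, there is an uncountable compact set $F'$ with $M_\psi(F')>a$.
\item If $F$ is porous on lines and $\psi\ne0$, then $M_\psi(F)>0$.
\end{enumerate}
\end{proposition}

We also need to know that, up to a constant, every function $\psi$ occurs.

\begin{lemma}[Realization]\label{lem:real}
For every nonzero real $\psi_0\in L^1(\rset^m)$, some law $Q$ satisfying Assumption~\ref{as:tv} has $\psi=c\psi_0$ with $c>0$.
\end{lemma}

\begin{proof}
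Draw a point of the positive unit sphere whose log-angle has density $|\psi_0|/\|\psi_0\|_1$, and permute its coordinates uniformly at random. Call the result $\Theta$. Its log-angle $\mb Z$ has a density $q\ge c|\psi_0|$ for some $c>0$, and $\EE\Theta_j=b$ does not depend on $j$. Draw $Y$ with $\EE[Y\mid\Theta]=c\psi_0(\mb Z)/q(\mb Z)$, and let $U$ be an independent unit Pareto variable.

The vector $\mb X=U\Theta$ has a density, and $\PP(X_j>x)=b/x$ for $x\ge1$. Its standardization $\mb V$ has a density, satisfies $\|\mb V\|\le(U+d)/b$, and equals $\mb X/b$ when $\min_jX_j\ge1$. Since $\min_j\Theta_j>0$ almost surely, $\PP(U>bt-d,\ \min_jX_j<1)=o(1/t)$. Hence Assumption~\ref{as:tv} holds with the limit pair $(U\Theta,Y)$.
\end{proof}

\subsection{Failure for Generic Tail Indices}

\begin{theorem}[No gain over a constant]\label{thm:generic}
Let $Q$ satisfy Assumption~\ref{as:tv}. For every learner, $S_Q(R^0)$ is a countable union of porous sets. Thus for every $\kappa$ outside a Lebesgue-null and meagre set, under $P_{Q,\kappa}$,
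\[
R_\infty(\widehat f_n)\ge R^0\qquad\text{almost surely, for all }n .
\]
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:main}.1 to all rationals $r<R^0$, and then Proposition~\ref{prop:geometry}.1.
\end{proof}

The same obstruction affects least squares regression on extreme covariates, the setting of Sections~4.4 and~5 of \citet{CS25}, once the margins have to be standardized.

\begin{corollary}[Regression]\label{cor:regression}
Let $Y$ take values in $[-1,1]$. Suppose that $(\mb V,Y)$ has a Lebesgue density on $\rset^{d+1}$ and that the convergence in Assumption~\ref{as:tv} holds. For every learner and every $\kappa$ outside a countable union of porous sets, under $P_{Q,\kappa}$, the quadratic risk at infinity $\limsup_t\EE[\{Y-f(\mb X)\}^2\mid\|\mb V\|>t]$ of $f=\widehat f_n$ is at least $\Var(Y_\infty)$, almost surely and for all $n$.
\end{corollary}

\begin{proof}
The proof of Lemma~\ref{lem:list} applies, since the quadratic risk is convex and bounded and the sample has a density. So it suffices to treat a fixed $f=h\circ\Lambda\circ\log$. Let $\bar y=\EE Y_\infty$, and define $\Psi$ with $Y_\infty-\bar y$ in place of $Y_\infty$, so that $\int\psi=0$. We have $(Y-f)^2\ge(Y-\bar y)^2-2(Y-\bar y)(f-\bar y)$. As in Lemma~\ref{lem:coord}, the risk at infinity is therefore at least $\Var(Y_\infty)-2A^\Psi(h,\kappa)$. By Propositions~\ref{prop:slopes}.1 and~\ref{prop:geometry}.1, applied to all rationals $a>0$, the set $\{\kappa:A^\Psi(h,\kappa)>0\}$ is a countable union of porous sets.
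\end{proof}

\subsection{Consistency and Countable Sets}
Say that $Q$ \emph{depends on all directions} if there is no unit vector $\mb e$ such that some Bayes rule for predicting $Y_\infty$ from $\mb Z$ is invariant under all translations along $\mb e$. For $d=2$ this just means that $Q$ is informative. Define the \emph{two-point risk}
\[
R^\dagger=\min_{|\mb e|=1}r_Q(\{0,\mb e\}).
\]
The minimum is attained, since $\mb e\mapsto r_Q(\{0,\mb e\})$ is a supremum of continuous functions.

\begin{theorem}[Consistency]\label{thm:countable}
Let $Q$ satisfy Assumption~\ref{as:tv} and let $K\subset\rset^m$.
\begin{enumerate}
\item If $K$ is countable, there is a learner depending only on $K$ such that $R_\infty(\widehat f_n)\to R^*$ in probability under every law in $\mathcal P(Q,K)$.
\item For every learner, $S_Q(R^\dagger)$ is countable. This level is sharp: for every $r>R^\dagger$, some learner has an uncountable success set $S_Q(r)$.
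\item If $Q$ depends on all directions, then $R^\dagger>R^*$. In that case a learner that is consistent on $\mathcal P(Q,K)$ exists if and only if $K$ is countable.
\end{enumerate}
\end{theorem}

\begin{proof}
{\bf 1.} Apply Theorem~\ref{thm:main}.2 to singletons.

{\bf 2.} Any set $F$ with two points has $r_Q(F)\ge R^\dagger$. So for $r<R^\dagger$ the sets in Theorem~\ref{thm:main}.1 are singletons. Sharpness follows from Proposition~\ref{prop:geometry}.3 and Theorem~\ref{thm:main}.2.

{\bf 3.} Suppose that $r_Q(\{0,\mb e\})=R^*$. Then $\|\psi+\psi(\cdot-s\mb e)\|_1=2\|\psi\|_1$ for all $s>0$, so that $\psi(z)\psi(z-s\mb e)\ge0$ for almost all $(z,s)$. By Fubini's theorem, $\psi$ does not change sign on almost every line parallel to $\mb e$, up to null sets. The sign of its integral along these lines is then a Bayes rule invariant along $\mb e$, which is excluded. The equivalence now follows from Statements~1 and~2.
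\end{proof}

Laws that depend on all directions exist in every dimension: apply Lemma~\ref{lem:real} to a function that is positive on a ball and negative outside it. Hence consistency for all $Q$ is possible exactly when $K$ is countable.

\begin{example}[Which of two components is the more extreme?]\label{ex:two}
Let $d=2$. In the construction of Lemma~\ref{lem:real}, take $\mb Z$ uniform on $[-1,1]$ and $Y=\sign(\mb Z)$. By symmetry, $Y=\sign(V_1-V_2)$. The labels are noiseless, the Bayes rule is a half-plane, and the angular measure has a bounded density supported away from the axes. We have $R^*=0$ and $R^0=1/2$. Moreover
\[
\|p\psi+(1-p)\psi(\cdot-s)\|_1=1-\min(p,1-p)\,\ell(s),
\]
where $\ell(s)$ is the length of the set on which the two functions have opposite signs. Its maximum is $\ell(1)=1$, so $R^\dagger=1/4$. Thus any learner has risk at least $1/4$ for all but countably many ratios of tail indices, and risk at least $1/2$ for almost all of them. Yet one learner has risk tending to zero at every rational ratio.
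\end{example}

\subsection{Weak Signals and Porosity on Lines}
Between consistency and complete failure, one may ask only that some signal survive at infinity.

\begin{theorem}[Beating chance]\label{thm:porous}
For $K\subset\rset^m$, the following statements are equivalent, where $Q$ ranges over the balanced and informative laws satisfying Assumption~\ref{as:tv}.
\begin{enumerate}
\item The set $K$ is a countable union of sets that are porous on lines.
\item There is a single learner such that, for every $Q$ and every law in $\mathcal P(Q,K)$, there is $c>0$ with $\PP\{R_\infty(\widehat f_n)\le1/2-c\}\to1$.
\item For every $Q$, some learner satisfies $K\subset S_Q(1/2)$.
\end{enumerate}
If $d=2$, ``for every $Q$'' may be replaced by ``for some $Q$'' in Statement~3.
\end{theorem}

\begin{proof}
Under Statement~1, $K$ is covered by a sequence of compact sets $K_j$ that are porous on lines. Proposition~\ref{prop:geometry}.4 gives $r_Q(K_j)<1/2$, so Theorem~\ref{thm:main}.2 yields Statement~2. Clearly Statement~2 implies Statement~3.

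Assume Statement~3. By Lemma~\ref{lem:real}, each function $\psi_i$ of Proposition~\ref{prop:geometry}.2 comes, up to a positive constant, from a balanced and informative law. By Theorem~\ref{thm:main}.1, for each $i\le m$ the set $K$ has a countable cover by sets $F$ with $M_{\psi_i}(F)>0$. Choose one set from each of these $m$ covers and intersect them. The countably many sets so obtained cover $K$, and each is porous on lines by Proposition~\ref{prop:geometry}.2.

For $d=2$ the two notions of porosity coincide, and the last claim follows from Theorem~\ref{thm:generic}.
\end{proof}

\begin{example}[Dimension is not the criterion]
Let $d=2$. Chance can be beaten when $K$ is the middle-third Cantor set $C$, which is porous. It cannot be beaten on the set of Liouville numbers, which has Hausdorff dimension zero but is not meagre.

Now let $d=3$. The product $C\times C$ has dimension larger than one. It is porous on lines, as one sees by projecting a segment on the axis where its image is longer. So it satisfies the conditions of Theorem~\ref{thm:porous}. A circle does not. Indeed, by Baire's theorem one set of any countable cover is dense in an arc, and an arc is not porous on lines.
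\end{example}

\section{Conclusion}\label{sec:conclusion}
Under Assumptions~\ref{as:tv} and~\ref{as:margins}, guarantees on the risk at infinity extend to rules computed from the data only when the ratios of the tail indices are restricted in advance, and Corollary~\ref{cor:value} says exactly what each restriction is worth. A common tail index is one restriction that restores consistency, but so is any countable list of candidates. Without such knowledge, guarantees have to be stated at a finite level that depends on the sample size. We leave open the case of angular measures that charge the faces of the orthant, where the set of components that are simultaneously large may remain informative even though the angle within a face is lost.

\begin{thebibliography}{99}

\bibitem[Bourgain and Dyatlov(2018)]{BD18}
Bourgain, J. and Dyatlov, S. (2018). Spectral gaps without the pressure condition. \emph{Annals of Mathematics}, 187:825--867.

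\bibitem[Cl\'emen\c{c}on et~al.(2025)]{CHS25}
Cl\'emen\c{c}on, S., Huet, N., and Sabourin, A. (2025). On regression in extreme regions. arXiv:2303.03084.

\bibitem[Cl\'emen\c{c}on et~al.(2023)]{CJLSS23}
Cl\'emen\c{c}on, S., Jalalzai, H., Lhaut, S., Sabourin, A., and Segers, J. (2023). Concentration bounds for the empirical angular measure with statistical learning applications. \emph{Bernoulli}, 29(4). arXiv:2104.03966.

\bibitem[Cl\'emen\c{c}on and Sabourin(2025)]{CS25}
Cl\'emen\c{c}on, S. and Sabourin, A. (2025). Weak signals and heavy tails: Learning theory meets extreme value analysis. arXiv:2504.06984.

\bibitem[Cohen(2025)]{Cohen25}
Cohen, A. (2025). Fractal uncertainty in higher dimensions. \emph{Annals of Mathematics}, 202. arXiv:2305.05022.

\bibitem[Cover(1973)]{Cover73}
Cover, T.~M. (1973). On determining the irrationality of the mean of a random variable. \emph{Annals of Statistics}, 1:862--871.

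\bibitem[de~Haan and Ferreira(2006)]{dHF06}
de~Haan, L. and Ferreira, A. (2006). \emph{Extreme Value Theory: An Introduction}. Springer.

\bibitem[de~Haan and Sinha(1999)]{dHS99}
de~Haan, L. and Sinha, A.~K. (1999). Estimating the probability of a rare event. \emph{Annals of Statistics}, 27:732--759.

\bibitem[Dembo and Peres(1994)]{DP94}
Dembo, A. and Peres, Y. (1994). A topological criterion for hypothesis testing. \emph{Annals of Statistics}, 22:106--117.

\bibitem[Engelke et~al.(2026)]{EGS26}
Engelke, S., Gnecco, N., and Sabourin, A. (2026). Extrapolation in statistical learning with extreme value theory. arXiv:2605.01909.

\bibitem[Jalalzai et~al.(2018)]{JCS18}
Jalalzai, H., Cl\'emen\c{c}on, S., and Sabourin, A. (2018). On binary classification in extreme regions. \emph{Advances in Neural Information Processing Systems}, 31.

\bibitem[Koosis(1988)]{Koosis88}
Koosis, P. (1988). \emph{The Logarithmic Integral I}. Cambridge University Press.

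\bibitem[Le~Cam(1953)]{LeCam53}
Le~Cam, L. (1953). On some asymptotic properties of maximum likelihood estimates and related Bayes' estimates. \emph{University of California Publications in Statistics}, 1:277--330.

\bibitem[Reiter and Stegeman(2000)]{RS00}
Reiter, H. and Stegeman, J.~D. (2000). \emph{Classical Harmonic Analysis and Locally Compact Groups}. Oxford University Press, 2nd edition.

\bibitem[Sj\"ostrand(1982)]{Sj82}
Sj\"ostrand, J. (1982). Singularit\'es analytiques microlocales. \emph{Ast\'erisque}, 95.

\bibitem[Vovk(2009)]{Vovk09}
Vovk, V. (2009). Superefficiency from the vantage point of computability. \emph{Statistical Science}, 24:73--86.

\end{thebibliography}

\appendix

\section{Proof of Proposition~\ref{prop:slopes}}\label{ap:slopes}

We write $\omega(\delta)=\sup_{|y|\le\delta}\|\psi(\cdot-y)-\psi\|_1$, which tends to zero with $\delta$, and $\diam\pi$ for the diameter of the support of $\pi$. The following lemma shows that cancellation in a mixture is a local matter.

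\begin{lemma}[Localization]\label{lem:local}
Let $\phi=\sum_ip_i\phi_i$ be a finite convex combination in $L^1(\rset^D)$. Suppose that each $\phi_i$ is given a centre $x_i$ such that
\[
\int|\phi_i(x)|\min\{1,D|x-x_i|/L\}\ud x\le\eps/2 .
\]
Then some convex combination of the $\phi_i$, whose centres form a set of diameter at most $L$, has $L^1$ norm at most $\|\phi\|_1+\eps$.
\end{lemma}

\begin{proof}
Take a uniformly shifted grid of cubes of diameter $L$. It separates $x$ from $x_i$ with probability at most $\min\{1,D|x-x_i|/L\}$. Let $\phi_i'$ be the restriction of $\phi_i$ to the cube containing $x_i$. For some position of the grid, $\sum_ip_i\|\phi_i-\phi'_i\|_1\le\eps/2$. Summing over the cubes $C$,
\[
\sum_C\Big\|\sum_{x_i\in C}p_i\phi_i\Big\|_1
\le\sum_C\Big\|\sum_{x_i\in C}p_i\phi'_i\Big\|_1+\frac\eps2
=\Big\|\sum_ip_i\phi'_i\Big\|_1+\frac\eps2\le\|\phi\|_1+\eps .
\]
The left side is a weighted average of the norms of the renormalized mixtures attached to the cubes, so one of them is as required.
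\end{proof}

Apply the lemma to translates of $\psi$. For every $\eps>0$ we obtain $L=L(\psi,\eps)$ such that, for all nonempty $F$,
\begin{equation}\label{eq:local}
M_\psi(F)\ge\inf\big\{N_\psi(\pi,s):\ s>0,\ \supp\pi\subset F,\ s\diam\pi\le L\big\}-\eps .
\end{equation}
We also use the following bound, in which the norm is taken in $(w,z)$. It holds because $T^{-1}\ind_{[w,w+T]}$ and $T^{-1}\ind_{[0,T]}$ are at $L^1$ distance $2\min(1,|w|/T)$:
\begin{equation}\label{eq:average}
\Big\|\frac1T\int_0^T\Psi(w-\tau,z)\ud\tau-\frac1T\ind_{[0,T]}(w)\psi(z)\Big\|_1
\le2\iint|\Psi|\min\Big(1,\frac{|w|}T\Big)\xrightarrow[T\to\infty]{}0 .
\end{equation}

\paragraph{Statement 1.}
The set in question is the union over $j\ge1$ of the sets
\[
E_j=\{\kappa:\ A_s^\Psi(h,\kappa)\ge a+3/j\ \text{ for all }s\ge j\}.
\]
Fix $j$ and let $\eps=1/j$. Choose $T$ such that the bound in~\eqref{eq:average} is at most $\eps$. Averaging $A^\Psi_{s+\tau}(h,\kappa)$ over $\tau\in[0,T]$ gives, for $\kappa\in E_j$ and $s\ge j$,
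\[
\frac1T\int_s^{s+T}\!\!\int h(\sigma,\zeta)\,\psi(\zeta-\sigma\kappa)\ud\zeta\ud\sigma\ge a+2\eps .
\]
Integrate in $\kappa$ against a finitely supported $\pi$ on $E_j$ and use $|h|\le1$:
\begin{equation}\label{eq:window}
\frac1T\int_s^{s+T}N_\psi(\pi,\sigma)\ud\sigma\ge a+2\eps\qquad(s\ge j).
\end{equation}

Take $L$ as in~\eqref{eq:local}, take $\delta>0$ with $\omega(\delta)\le\eps$, and set $s_0=\max(j,TL/\delta)$. Cut $E_j$ into countably many pieces of diameter at most $\delta/(s_0+T)$. Let $F$ be one of them, let $\pi$ be supported on $F$, and let $s\diam\pi\le L$. By translation invariance of the norm,
\[
|N_\psi(\pi,s)-N_\psi(\pi,\sigma)|\le\omega\big(|s-\sigma|\diam\pi\big).
\]
If $s\ge s_0$, then $|s-\sigma|\diam\pi\le\delta$ for all $\sigma\in[s,s+T]$. If $s<s_0$, the same inequality holds for all $\sigma\in[s_0,s_0+T]$. In both cases~\eqref{eq:window} gives $N_\psi(\pi,s)\ge a+\eps$. By~\eqref{eq:local}, $M_\psi(F)\ge a$.

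\paragraph{Statement 2.}
Let $\Psi_{s,\kappa}(\sigma,\zeta)=\Psi(\sigma-s,\zeta-\sigma\kappa)$, so that $A_s^\Psi(h,\kappa)=\int h\Psi_{s,\kappa}$. Give this function the centre $(s,s\kappa)$. In the variables $(w,z)$, the displacement from the centre is $(w,w\kappa+z)$. Fix $\eps>0$. Since $F$ is bounded, there is $L$ such that the hypothesis of Lemma~\ref{lem:local} holds for all $s$ and all $\kappa\in F$.

Consider a convex combination $\sum_ip_i\Psi_{s_i,\kappa^i}$ with $s_i\ge s_0>0$ and $\kappa^i\in F$, whose centres form a set of diameter at most $L$. Let $(s,\kappa)$ be one of the pairs $(s_i,\kappa^i)$. Then $|s_i-s|\le L$. Since $s(\kappa^i-\kappa)=(s_i\kappa^i-s\kappa)-(s_i-s)\kappa^i$, we also have
\[
|\kappa^i-\kappa|\le L'/s_0,\qquad L'=L\Big(1+\sup_{\kappa'\in F}|\kappa'|\Big).
\]
Take images of the corresponding signed measures under $(\sigma,\zeta)\mapsto\zeta-\sigma\kappa$. This operation does not increase $L^1$ norms. The image of $\Psi_{s_i,\kappa^i}$ is
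\[
z\mapsto\int\Psi\big(w,\ z-s(\kappa^i-\kappa)-(s_i-s+w)(\kappa^i-\kappa)\big)\ud w .
\]
Its $L^1$ distance from $\psi(\cdot-s(\kappa^i-\kappa))$ is at most
\[
\int\sup_{|y|\le(L+|w|)L'/s_0}\|\Psi(w,\cdot-y)-\Psi(w,\cdot)\|_1\ud w .
\]
By dominated convergence this is at most $\eps$ for $s_0$ large. The combination then has norm at least $M_\psi(F)-\eps$.

By Lemma~\ref{lem:local}, every element of the convex hull of $\{\Psi_{s,\kappa}:s\ge s_0,\ \kappa\in F\}$ has norm at least $M_\psi(F)-2\eps$. The Hahn--Banach theorem yields a measurable $h_0$ with $|h_0|\le1$ and
\[
\int h_0\Psi_{s,\kappa}\ge M_\psi(F)-2\eps\qquad(s\ge s_0,\ \kappa\in F).
\]

It remains to replace $h_0$ by a grid rule. Since $F$ is bounded, the functions $\Psi_{s,\kappa}$ have a common $L^1$ modulus of continuity. So on a fine enough grid, each of them is within $\eps$ in $L^1$ of its cube-by-cube average. Subdividing the cubes further, we find a grid rule $h$ whose mean on each of the original cubes is within $\eps$ of that of $h_0$. Then $|\int(h-h_0)\Psi_{s,\kappa}|\le(2+\|\Psi\|_1)\eps$. Taking $\eps$ small completes the proof.\qed

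\section{Proof of Theorem~\ref{thm:main}, Statement 2}\label{ap:learner}

Whenever a quantity below is undefined, the learner outputs $1$.

\paragraph{Step 1: the margins.}
Let $q_j(u)$ be the logarithm of the empirical $(1-n^{-u})$-quantile of the $j$th coordinate. For $u\in(0,1)$, the corresponding order statistic of the $V_{ij}$ is $n^u\{1+o_\PP(1)\}$. By Assumption~\ref{as:margins}, $q_j(u)=\gamma_ju\log n+\beta_j+o_\PP(1)$. Hence
\[
\widehat\beta_j=2q_j(1/3)-q_j(2/3),\qquad
\widehat\gamma_j=3\{q_j(2/3)-q_j(1/3)\}/\log n
\]
satisfy $\widehat\beta-\beta=o_\PP(1)$ and $\widehat\gamma-\gamma=o_\PP(1/\log n)$. The plug-in estimate of $\kappa$ thus satisfies $|\widehat\kappa-\kappa|=o_\PP(1/\log n)$.

Let $\widehat\jmath$ be the first index $l$ with $\dist(\widehat\kappa,K_l)\le1/\log n$. Let $j$ be the first index with $\kappa\in K_j$. The finitely many closed sets $K_l$, $l<j$, are at positive distance from $\kappa$. Therefore $\PP(\widehat\jmath=j)\to1$.

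\paragraph{Step 2: the limit law.}
Let $t=\sqrt n$ and let $G_n$ be the uniform density on $[-1/\log n,1/\log n]^d$. First consider
\[
\widetilde\Psi=\frac1k\sum_{i:\|\mb V_i\|>t}Y_i\,G_n\big(\cdot-J(\mb V_i/t)\big),
\]
where $k$ is the number of terms. This number is binomial with mean at least $\sqrt n$. Given $k$, the terms are independent and identically distributed, and their mean tends to $\Psi$ in $L^1$ by Assumption~\ref{as:tv}. On a fixed cube $C$, the expected $L^1$ deviation from the mean is at most $\{\mathrm{vol}(C)\int G_n^2/k\}^{1/2}=o_\PP(1)$. Outside a large cube it is small, by tightness. So $\|\widetilde\Psi-\Psi\|_1=o_\PP(1)$.

Let $\widehat\Psi$ be defined in the same way from the rank transforms
\[
\widehat V_{ij}=(n+1)/(1+\#\{l:X_{lj}>X_{ij}\}).
\]
Given $V_{ij}$, the count is binomial with parameters $n-1$ and $1/V_{ij}$. By Chernoff's inequality and a union bound, with probability tending to one, $|\widehat V_{ij}/V_{ij}-1|\le n^{-1/10}$ whenever $V_{ij}\le n^{3/4}$.

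There are $o_\PP(k)$ indices $i$ with $\max_jV_{ij}>n^{3/4}$. There are also $o_\PP(k)$ indices with $|\,\|\mb V_i\|/t-1|\le2n^{-1/10}$, by Assumption~\ref{as:tv} at the threshold $t(1-3n^{-1/10})$ and because $\|\mb V_\infty\|$ has no atom. Every other index enters both sums or neither, and its two kernels differ by $O(n^{-1/10}\log n)$ in $L^1$. Hence $\|\widehat\Psi-\Psi\|_1=o_\PP(1)$.

Finally, replace $\widehat\Psi$ by the first element within $1/n$ of it in a fixed dense sequence of $L^1$, and let $\widehat\psi=\int\widehat\Psi(w,\cdot)\ud w$.

\paragraph{Step 3: the classifier.}
By Proposition~\ref{prop:slopes}.2 there is a grid rule $h$ such that
\[
A^{\widehat\Psi}(h,\kappa')\ge M_{\widehat\psi}(K_{\widehat\jmath})-1/n\qquad\text{for all }\kappa'\in K_{\widehat\jmath}.
\]
The pair $(\widehat\Psi,\widehat\jmath)$ takes countably many values, so $h$ can be chosen measurably. Define
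\[
\widehat f_n(\mb x)=h\big(\Lambda\{(\log\mb x-\widehat\beta)/\widehat\gamma_d\}\big).
\]

To compute its risk, fix the sample, and put $c=\gamma_d/\widehat\gamma_d$ and $b_l=(\beta_l-\widehat\beta_l)/\gamma_l$. Consider a new observation conditioned on $\|\mb V\|>e^s$, with $s\to\infty$. All its coordinates tend to infinity in probability. With the convention $\kappa_d=0$, the vector $\mb y=(\log\mb X-\widehat\beta)/\widehat\gamma_d$ therefore satisfies $y_l=e^{\kappa_l}c(\log V_l+b_l)+o_\PP(1)$. With $(W_s,\mb Z_s)$ as in Lemma~\ref{lem:coord}, a first-order expansion of the logarithm gives
\[
\Lambda(\mb y)=\big(cs+W',\ (cs+W')\kappa+\mb Z'\big)+o_\PP(1),\qquad
W'=c(W_s+b_d),\quad Z'_l=c(Z_{s,l}+b_l-b_d).
\]
The main term is a deterministic translate of a vector whose law converges in total variation to a law with a density. So its probability of lying within $\eta$ of a face of the grid has an upper limit in $s$ that tends to zero with $\eta$. Consequently the remainder changes the value of $h$ with vanishing probability, and
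\[
1-2R_\infty(\widehat f_n)=A^{\Psi'}(h,\kappa),
\]
where $\Psi'$ is the image of $\Psi$ under the affine map that defines $(W',\mb Z')$.

Now let $n\to\infty$. By Step~1 this affine map tends to the identity in probability, so $\|\Psi'-\Psi\|_1=o_\PP(1)$. On the event $\widehat\jmath=j$,
\[
A^{\Psi'}(h,\kappa)\ge M_{\widehat\psi}(K_j)-\frac1n-\|\Psi'-\widehat\Psi\|_1\ge M_\psi(K_j)-o_\PP(1).
\]
This is the claim.\qed

\section{Proof of Proposition~\ref{prop:geometry}}\label{ap:geometry}

We start with an observation. Let $\lambda$ be a compactly supported probability measure. Suppose that for every $\delta>0$, some translate of a dilate of $F$ comes within $\delta$ of every point of $\supp\lambda$. Moving the mass of $\lambda$ by at most $2\delta$ onto finitely many points of that set, and letting $\delta\to0$, gives
\begin{equation}\label{eq:tangent}
M_\psi(F)\le\|\lambda*\psi\|_1 .
\end{equation}

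\paragraph{Statement 1.}
Suppose that $F$ is not porous. For every $\rho\in(0,1/2)$ there is a ball $B(x,\ell)$ such that each point of $B(x,\ell/2)$ is within $\rho\ell$ of $F$. Hence~\eqref{eq:tangent} applies to the uniform law $\lambda_L$ on $B(0,L)$, for every $L$. The total variation distance between $\lambda_L$ and its translate by any fixed vector tends to zero as $L\to\infty$. So $\|\lambda_L*\psi\|_1\to|\int\psi|$, and $M_\psi(F)\le|\int\psi|$.

\paragraph{Statement 2.}
Let $\psi_i$ be a nonzero real Schwartz function whose Fourier transform is supported within distance $1/(2\sqrt m)$ of the $i$th canonical basis vector and of its opposite. Then $\int\psi_i=0$.

Suppose that $F$ is not porous on lines. For each $n$ there is a segment, of some length $\ell_n$, all of whose points are within $\ell_n/n$ of $F$. Along a subsequence the directions of these segments converge to a unit vector $\mb e$. So~\eqref{eq:tangent} applies to the uniform law $\lambda_L$ on the segment $[0,L\mb e]$, for every $L$.

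Choose $i$ with $|e_i|\ge1/\sqrt m$. Then $\four\psi_i$ vanishes on the hyperplane orthogonal to $\mb e$, so $\psi_i$ has integral zero on every line parallel to $\mb e$. By~\eqref{eq:average}, used in the direction $\mb e$, we get $\|\lambda_L*\psi_i\|_1\to0$. Hence $M_{\psi_i}(F)=0$.

\paragraph{Statement 3.}
Fix $\eps>0$ and take $L$ as in~\eqref{eq:local}. For $0<\vartheta\le1/3$, let
\[
F'=\Big\{\sum_{l\ge0}u_l\vartheta^l\,\mb e:\ u_l\in\{0,1\}\Big\}.
\]
This set is compact and uncountable. Let $\pi$ be supported on $F'$ with $s\diam\pi\le L$. If $\pi$ is a point mass, then $N_\psi(\pi,s)=\|\psi\|_1\ge M_\psi(\{0,\mb e\})$. Otherwise let $l$ be the first digit at which the points of its support differ. Then $\diam\pi\ge\vartheta^l/2$, so $s\vartheta^l\le2L$. Deleting the later digits moves each point of $s\supp\pi$ by at most $3L\vartheta$, and leaves two points that differ by a multiple of $\mb e$. By~\eqref{eq:local},
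\[
M_\psi(F')\ge M_\psi(\{0,\mb e\})-\omega(3L\vartheta)-\eps .
\]
Choose $\eps$ small, and then $\vartheta$ small.

\paragraph{Statement 4.}
We need the following uniqueness result, for which we claim no novelty. For $m=1$ it is a special case of Beurling's gap theorem \citep[Chapter~VII]{Koosis88}, and \citet{Cohen25} proves quantitative statements of this type for sets that are porous on lines. The short proof below is the argument of \citet{Sj82} for the microlocal form of Holmgren's theorem, run along a sequence of scales.

\begin{lemma}[Holes along every ray forbid a spectral gap]\label{lem:unique}
Let $\mu$ be a finite complex measure on $\rset^m$ and let $\rho\in(0,1]$. Suppose that for every unit vector $\mb e$ there are arbitrarily large $\tau$ with $|\mu|(B(\tau\mb e,\rho\tau))=0$. If $\four\mu$ vanishes on a nonempty open set, then $\mu=0$.
\end{lemma}

\begin{proof}
Suppose that $\mu\ne0$, and normalize it so that $|\mu|(\rset^m)=1$. Let $u=\four\mu$ and $S=\supp u$. Take a point outside $S$ and a nearest point $\xi_0\in S$. This gives a unit vector $\mb e$ and $r\in(0,\rho/2]$ such that $\dist(\xi_0+a\mb e,S)=a$ for $0\le a\le r$. Below, $\tau\to\infty$ along values provided by the hypothesis for this $\mb e$.

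Consider the entire function on $\mathbb C^m$
\[
u_\tau(\zeta)=\int e^{-ix\cdot\zeta-|x|^2/(2\tau)}\mu(\mathrm{d}x)
=\Big(\frac\tau{2\pi}\Big)^{m/2}\int e^{-\tau\sum_l(\zeta_l-\xi_l)^2/2}\,u(\xi)\ud\xi .
\]
The two expressions agree for real $\zeta$, hence everywhere. For $p,q\in\rset^m$ they give respectively
\begin{align}
\tfrac2\tau\log|u_\tau(p+iq)|&\le|q|^2-\dist(q,\tau^{-1}\supp\mu)^2,\label{eq:b1}\\
\tfrac2\tau\log|u_\tau(p+iq)|&\le|q|^2-\dist(p,S)^2+o(1).\label{eq:b2}
\end{align}
The first bound follows by completing the square. The second follows from $|u|\le1$ and the Gaussian tail bound, and its $o(1)$ is uniform for bounded $p$.

Let $\eta>0$, to be chosen later, and let $|\xi-\xi_0|\le\eta$. The function
\[
\phi(a+ib)=\tfrac2\tau\log\big|u_\tau\big(\xi+(a+ib)\mb e\big)\big|
\]
is subharmonic on $\mathbb C$, or identically $-\infty$. By~\eqref{eq:b1}, we have $\phi\le b^2$ everywhere, and $\phi\le1-\rho^2$ on the line $b=1$. By~\eqref{eq:b2}, for large $\tau$ we have $\phi\le b^2-a^2+3r\eta$ when $0\le a\le r$. Define $c>0$ by $c\sinh(2\pi/r)=\rho^2/2$. Then $\phi$ is bounded, on the boundary of the rectangle $[0,r]\times[-1,1]$, by the harmonic function
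\[
b^2-a^2+3r\eta-c\,\sin(\pi a/r)\,\sinh\{\pi(b+1)/r\}.
\]
Indeed, the last term vanishes on three sides, and on the side $b=1$ we use $a^2+\rho^2/2\le\rho^2$. By the maximum principle the bound holds on the whole rectangle. Combining it with $\phi\le b^2$ for $a\le0$, we get
\[
\phi(a+ib)\le b^2+3r\eta-c'\max(a,0)\qquad\text{for }|a+ib|\le r/2,
\]
where $c'>0$ depends only on $r$ and $\rho$. Averaging over the circle of radius $\delta\le r/2$ gives
\[
\phi(0)\le\delta^2/2+3r\eta-c'\delta/\pi .
\]
Choose $\delta$, and then $\eta$, so that the right side is negative. Then $u_\tau(\xi)\to0$. But $u_\tau(\xi)\to u(\xi)$ by dominated convergence. So $u$ vanishes on $B(\xi_0,\eta)$, which contradicts $\xi_0\in S$.
\end{proof}

We can now prove Statement~4. Let $F$ be porous on lines with constant $\rho\le1$, let $\psi\neq0$, and suppose that $M_\psi(F)=0$. There are then probability measures $\pi_n$, each supported on a dilate of $F$, with $\|\pi_n*\psi\|_1\to0$.

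\emph{Smoothing.} Take a closed ball $B$ on which $\four\psi$ has no zero. By the Wiener--L\'evy theorem \citep[Chapter~1]{RS00}, there is $\chi\in L^1$ with $\four\chi\,\four\psi=1$ on $B$. Let $\varphi$ be a Schwartz function whose Fourier transform is supported in $B$ and equals one on an open ball $B'$. Then $\varphi=\varphi*\chi*\psi$. Hence $\|\pi_n*\varphi\|_1\le\eps_n$ for some positive numbers $\eps_n\to0$.

\emph{Recentring.} Let $\varpi(x)=(1+|x|)^{-m-1}$, let $B_1$ be the closed unit ball, and put $C=2\|\varpi\|_1/\mathrm{vol}(B_1)$. The positive function $\varpi*\pi_n+\eps_n^{-1}\varpi*|\pi_n*\varphi|$ has integral at most $2\|\varpi\|_1$. The function $x\mapsto C\pi_n(x+B_1)$ has integral exactly $2\|\varpi\|_1$. So at some point $x_n$ the first function does not exceed the second. The measures $\nu_n=\pi_n(x_n+\cdot)/\pi_n(x_n+B_1)$ then satisfy
\[
\nu_n(B_1)=1,\qquad\int\varpi\ud\nu_n\le C,\qquad\int\varpi\,|\nu_n*\varphi|\le C\eps_n .
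\]

\emph{Passing to the limit.} Along a subsequence, $\nu_n$ converges vaguely to a measure $\nu$ with $\nu(B_1)\ge1$ and $\int\varpi\ud\nu\le C$. For every $y$, the continuous function $\varphi(y-\cdot)/\varpi$ vanishes at infinity, so $\nu_n*\varphi(y)\to\nu*\varphi(y)$. By Fatou's lemma, $\nu*\varphi=0$. The tempered distribution $\four\nu$ therefore vanishes on $B'$.

The holes survive in the limit. For a unit vector $\mb e$ and $\ell>0$, porosity on lines gives $\tau_n\in[\ell,2\ell]$ with $\nu_n(B(\tau_n\mb e,\rho\ell))=0$. Any limit point $\tau$ of $(\tau_n)$ satisfies $\nu(B(\tau\mb e,\rho\ell))=0$, and $\rho\ell\ge\rho\tau/2$.

Finally, let $g$ be a Schwartz function with $g(0)=1$ and compactly supported Fourier transform, and put $\mu(\mathrm{d}x)=g(\delta x)\nu(\mathrm{d}x)$. For small $\delta>0$, this is a nonzero finite measure whose Fourier transform vanishes near the centre of $B'$. This contradicts Lemma~\ref{lem:unique}, applied with $\rho/2$.\qed

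\end{document}
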